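# A Short Proof That the True Order of Categorical Responses Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of the categories of a response can be fitted by maximum likelihood together with the regression coefficients. Wang and Yang (2022) justified this practice for multinomial logistic models by showing that the true order and coefficients asymptotically attain the maximum log-likelihood per observation. We prove their theorem in full using only the inequality $\log t\le t-1$ and the strong law of large numbers for cell counts. A one-line computation bounds the advantage of every competing fit in terms of the largest ratio of an observed count to its expectation, and this ratio tends to one. The proof needs no lower bound on the fitted probabilities and no saturated model. It also applies when the maximum likelihood is not attained.

*Key words and phrases:* AIC, BIC, maximum likelihood, multinomial logistic model, order selection.

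## 1. Introduction

Many regression models for a categorical response depend on how its categories are arranged (McCullagh, 1980; Agresti, 2013). When the subject matter suggests no arrangement, one may fit the model under each of them and compare the likelihoods.

We adopt the setting of Bu et al. (2020) and Wang and Yang (2022). There are $m$ covariate settings $\mathbf x_1,\ldots,\mathbf x_m$ and $J\ge3$ categories, and $\pi_{ij}$ is the probability at $\mathbf x_i$ of the category placed in position $j$. The *baseline-category*, *cumulative*, *adjacent-categories*, and *continuation-ratio* logits are, respectively,

$$
\log\frac{\pi_{ij}}{\pi_{iJ}},\qquad
\log\frac{\sum_{s\le j}\pi_{is}}{\sum_{s>j}\pi_{is}},\qquad
\log\frac{\pi_{ij}}{\pi_{i,j+1}},\qquad
\log\frac{\pi_{ij}}{\sum_{s>j}\pi_{is}},
$$

for $j=1,\ldots,J-1$. A multinomial logistic model takes the logits of one kind to be known linear functions of a parameter vector $\boldsymbol\theta$. Its parameter space $\boldsymbol\Theta\subseteq\mathbb R^k$ consists of feasible vectors, so that

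$$
\pi_{ij}(\boldsymbol\theta)>0
\quad\text{and}\quad
\sum_{j=1}^J\pi_{ij}(\boldsymbol\theta)=1,
\qquad \boldsymbol\theta\in\boldsymbol\Theta. \tag{1.1}
$$

We use nothing about the model except (1.1). All four logits are therefore covered, with proportional, nonproportional, or partial proportional odds.

The main theorem of Wang and Yang (2022), their Theorem 3.1, says that the maximum log-likelihood over all parameters and orders exceeds the log-likelihood at the truth by $o(N)$ almost surely, where $N$ is the sample size. The obstacle is that the maximizer depends on the data, while $\log\pi_{ij}(\boldsymbol\theta)$ is in general unbounded. They overcome it by first proving that the fitted probabilities eventually stay away from zero.

A shorter route can be adapted from the classical consistency theory for multinomial distributions (Rao, 1957; Rao, 1973, Section 5e). It squeezes the maximum between the log-likelihoods of the true and saturated models. This is the simplest earlier argument that we know, so we compare our proof with it as well.

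A separate literature bounds the distance from a concave logarithmic objective to its maximum by means of the gradient at a trial point. The idea appears in work on mixture likelihoods (Lindsay, 1983) and log-optimal portfolios (Cover, 1984). Glancy et al. (2012) use it to decide when to stop an iterative likelihood maximization.

The question here is how little is needed to prove the theorem of Wang and Yang. Our answer is to take the true distribution as the trial point. First, in Section 2, this gives a single bound for all parameters and orders. Second, in Section 3, the strong law shows that the bound is $o(N)$. The gradient bound is not new, and our contribution is the observation that it settles the theorem directly. Table 1 summarizes the comparison made in Section 4.

**Table 1: Ingredients of Three Proofs**

| Ingredient | Wang and Yang | Saturated model | This paper |
|---|---|---|---|
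| Strong law for counts | Yes | Yes | Yes |
| Inequality for the logarithm | Gibbs' | Gibbs' | $\log t\le t-1$ |
| Limits of within-setting proportions | Yes | Yes | No |
| Limit of the empirical entropy | No | Yes | No |
| Lower bound on fitted probabilities | Yes | No | No |
| Split into divergence and fluctuation | Yes | No | No |

## 2. One Likelihood Bound for All Orders

In this section, we describe the data and give an inequality that holds for every sample.

An *order* is an element $\sigma$ of the set $\mathcal P$ of permutations of $\{1,\ldots,J\}$. Under $(\boldsymbol\theta,\sigma)$, the category labeled $j$ has probability $\pi_{i\sigma^{-1}(j)}(\boldsymbol\theta)$ at $\mathbf x_i$. Let $(\boldsymbol\theta_0,\sigma_0)\in\boldsymbol\Theta\times\mathcal P$ be the true pair. For a design with $n_i>0$ subjects at $\mathbf x_i$ and $n=\sum_i n_i$, write

$$
w_i=n_i/n,\qquad p_{ij}=\pi_{i\sigma_0^{-1}(j)}(\boldsymbol\theta_0).
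$$

As in Wang and Yang (2022), the observations are independent, and each has setting $\mathbf x_i$ and response $j$ with probability $w_ip_{ij}>0$. Let $Y_{ij}$ count how many of the first $N$ observations fall in this cell, so that $\sum_{i,j}Y_{ij}=N$. Apart from a term that involves only the data, the log-likelihood is

$$
l_N(\boldsymbol\theta,\sigma)=\sum_{i=1}^m\sum_{j=1}^J Y_{ij}\log\pi_{i\sigma^{-1}(j)}(\boldsymbol\theta).
$$

We denote the largest ratio of an observed count to its expectation by

$$
R_N=\max_{i,j}\frac{Y_{ij}}{Nw_ip_{ij}}. \tag{2.1}
$$

**Lemma 1.** *For every $N\ge1$, $\boldsymbol\theta\in\boldsymbol\Theta$, and $\sigma\in\mathcal P$,*

$$
l_N(\boldsymbol\theta,\sigma)-l_N(\boldsymbol\theta_0,\sigma_0)\le N(R_N-1).
$$

The proof replaces the logarithm by its tangent at the true probability. The competing probabilities then enter linearly, and they drop out because they sum to one. It does not matter how close to zero they are.

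Lemma 1 corresponds to the diagonal case of the matrix bound in Section 2 of Glancy et al. (2012). We prove it directly in the Supplementary Material.

## 3. Optimality of the True Order in Large Samples

In this section, we let $N\to\infty$. Define

$$
l_N^*=\sup_{\boldsymbol\theta\in\boldsymbol\Theta,\ \sigma\in\mathcal P}l_N(\boldsymbol\theta,\sigma),
\qquad
l_0=\sum_{i=1}^m\sum_{j=1}^J w_i\,\pi_{ij}(\boldsymbol\theta_0)\log\pi_{ij}(\boldsymbol\theta_0).
$$

Every $\pi_{ij}(\boldsymbol\theta_0)$ lies in $(0,1)$ by (1.1), so $l_0$ is finite and negative.

**Theorem 3.1.** *With probability one, as $N\to\infty$,*

$$
\frac{|l_N^*-l_N(\boldsymbol\theta_0,\sigma_0)|}{N}\to0,
\qquad
\frac{l_N^*}{N}\to l_0,
\qquad
\frac{l_N(\boldsymbol\theta_0,\sigma_0)}{l_N^*}\to1.
$$

Any maximum likelihood estimate (MLE) $(\hat{\boldsymbol\theta}_N,\hat\sigma_N)$ satisfies $l_N(\hat{\boldsymbol\theta}_N,\hat\sigma_N)=l_N^*$. These limits are thus exactly the three conclusions of Theorem 3.1 in Wang and Yang (2022). Using the supremum also covers samples for which no MLE exists (see Sablica et al. (2026) on the existence question).

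The consequence for information criteria, Corollary 1 of Wang and Yang (2022), follows as well. Here $\mathrm{AIC}(\boldsymbol\theta,\sigma)$ and $\mathrm{BIC}(\boldsymbol\theta,\sigma)$ equal $-2$ times the full log-likelihood, plus $2k$ and $k\log N$, respectively. Let $\mathrm{AIC}_*$ and $\mathrm{BIC}_*$ be their infima over $\boldsymbol\Theta\times\mathcal P$.

**Corollary 1.** *With probability one,*

$$
0\le \mathrm{AIC}(\boldsymbol\theta_0,\sigma_0)-\mathrm{AIC}_*
=\mathrm{BIC}(\boldsymbol\theta_0,\sigma_0)-\mathrm{BIC}_*=o(N).
$$

## 4. Comparison with Earlier Arguments

In this section, which is not used in our proofs, we identify the steps that have been removed. Write $N_i=\sum_jY_{ij}$. Both earlier arguments rely on Gibbs' inequality, $\sum_j a_j\log b_j\le\sum_j a_j\log a_j$ for probability vectors $a$ and $b$.

### 4.1 Bounding the fitted probabilities

Let $\hat q_{ij}=\pi_{i\hat\sigma_N^{-1}(j)}(\hat{\boldsymbol\theta}_N)$. Wang and Yang (2022) split the gap as

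$$
\frac{l_N^*-l_N(\boldsymbol\theta_0,\sigma_0)}{N}
=\sum_{i,j}\frac{N_i}{N}\,p_{ij}\log\frac{\hat q_{ij}}{p_{ij}}
+\sum_{i,j}\frac{N_i}{N}\Big(\frac{Y_{ij}}{N_i}-p_{ij}\Big)\log\frac{\hat q_{ij}}{p_{ij}}.
$$

Gibbs' inequality makes the first sum nonpositive. To control the second, they need a separate argument showing that, almost surely for large $N$,

$$
\log\hat q_{ij}\ge\frac{2(l_0-1)}{(\min_r w_r)(\min_{r,s}p_{rs})}.
$$

Lemma 1 replaces both the decomposition and this estimate. Its right-hand side does not involve the fit, so the behavior of the MLE never has to be studied.

### 4.2 Passing through the saturated model

In the present setting, the classical squeeze reads

$$
l_N(\boldsymbol\theta_0,\sigma_0)\le l_N^*\le\sum_{i,j:\,Y_{ij}>0}Y_{ij}\log\frac{Y_{ij}}{N_i}.
$$

To complete it, one proves Gibbs' inequality and applies it at each setting, setting aside empty cells and settings. One then finds the limits of the random quotients $Y_{ij}/N_i$ and passes to the limit in the empirical entropy on the right.

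The usual proof of Gibbs' inequality is already a computation as long as that of Lemma 1, with the tangent taken at the observed proportions. Taking it at the true probabilities instead removes the later steps. All denominators are nonrandom and positive, no logarithm of the data appears, and $R_N\to1$ is read off from the strong law.

This saving is smaller than the one in Section 4.1, since the classical argument is itself short. The saturated bound is also sharper, and is preferable if one wants rates of convergence. Theorem 3.1 does not need that extra precision.

## 5. Discussion

Because only (1.1) is used, Theorem 3.1 holds for any link function, including the multinomial link models of Wang et al. (2023). The supremum may also range over several types of model at once, provided that one of them contains the truth. Independence serves only to give $Y_{ij}/N\to w_ip_{ij}$ almost surely, so any sampling scheme with this property is covered.

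The theorem does not assert that the true order is the only optimal one. Distinct orders can describe the same family of distributions, as shown by Peyhardi et al. (2015) and in Section 2 of Wang and Yang (2022). Those equivalences are logically independent of the result proved here.

**Supplementary Material.** Complete proofs of Lemma 1, Theorem 3.1, and Corollary 1 follow the references.

---

## Supplementary Material

We use two standard facts. The first is that $\log t\le t-1$ for $t>0$. The second is the strong law for indicators: in independent and identically distributed trials, the relative frequency of an event converges almost surely to its probability.

**Proof of Lemma 1.** Put $q_{ij}=\pi_{i\sigma^{-1}(j)}(\boldsymbol\theta)$. Then $\sum_{i,j}w_iq_{ij}=1$ by (1.1), and $Y_{ij}/p_{ij}\le NR_Nw_i$ by (2.1). Hence $l_N(\boldsymbol\theta,\sigma)-l_N(\boldsymbol\theta_0,\sigma_0)$ equals

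$$
\sum_{i,j}Y_{ij}\log\frac{q_{ij}}{p_{ij}}
\;\le\;\sum_{i,j}Y_{ij}\Big(\frac{q_{ij}}{p_{ij}}-1\Big)
\;\le\; NR_N\sum_{i,j}w_iq_{ij}-N
\;=\;N(R_N-1).\qquad\square
$$

**Proof of Theorem 3.1.** By the strong law, almost surely $Y_{ij}/N\to w_ip_{ij}$ in each of the finitely many cells. On this event, $R_N\to1$ and

$$
\frac{l_N(\boldsymbol\theta_0,\sigma_0)}{N}=\sum_{i,j}\frac{Y_{ij}}{N}\log p_{ij}\;\longrightarrow\;\sum_{i,j}w_ip_{ij}\log p_{ij}=l_0,
$$

where the last equality reindexes $j$ by $\sigma_0$. Since $(\boldsymbol\theta_0,\sigma_0)$ is one of the candidates in the supremum, Lemma 1 gives

$$
0\le\frac{l_N^*-l_N(\boldsymbol\theta_0,\sigma_0)}{N}\le R_N-1\longrightarrow0.
$$

This is the first limit, and adding it to the previous one gives $l_N^*/N\to l_0$. As $l_0<0$, the ratio $l_N(\boldsymbol\theta_0,\sigma_0)/l_N^*$ is defined for all large $N$ and tends to $l_0/l_0=1$. $\square$

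**Proof of Corollary 1.** The penalties and the term involving only the data cancel, so both differences equal $2\{l_N^*-l_N(\boldsymbol\theta_0,\sigma_0)\}\ge0$. By Theorem 3.1, this is $o(N)$ almost surely. $\square$
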